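# When the Wireless Environment Pushes Uphill: The Exact Almost Sure Convergence Region of Zero-Order Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The federated method 1P-ZOFL of Mhanna and Assaad feeds a faded scalar directly into a one-point gradient estimator. Its almost sure convergence, like that of Spall's simultaneous perturbation methods, rests on sufficient conditions that go back to Kiefer and Wolfowitz. We find the exact conditions. Let the step sizes $\alpha_k$ and perturbation radii $\gamma_k$ decay polynomially, and let the perturbations be random signs in dimension at least two. The gradient tends to zero almost surely for all bounded smooth nonconvex losses if and only if
$$\sum_k\alpha_k\gamma_k=\infty,\qquad \sum_k\alpha_k^3/\gamma_k<\infty,\qquad \sum_k\min\{\alpha_k\gamma_k^3,\gamma_k^6\}<\infty .$$
In particular, the classical requirement $\sum\alpha_k^2<\infty$ is not the true threshold. We also find the exact region under a Lipschitz Hessian. At the schedule that optimizes the known rate bound, random signs can fail while spherical perturbations always converge. The results hold for 1P-ZOFL and for both of Spall's methods.

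## I. Introduction

Zero-order (ZO) methods minimize a function from noisy values alone. A typical method draws a direction $\Phi_k$, obtains a scalar $Y_k$ at a point displaced along $\gamma_k\Phi_k$, and sets
$$\theta_{k+1}=\theta_k-\alpha_kg_k,\qquad g_k=\Phi_kY_k. \tag{1}$$
The idea originates with Kiefer and Wolfowitz [2]. Its best-known forms are the two-measurement and one-measurement simultaneous perturbation (SPSA) methods of Spall [3], [4].

Mhanna and Assaad [1] brought (1) to federated learning over wireless networks. Their $Y_k$ is the superposition of the devices' losses, each multiplied by an unknown zero-mean fading coefficient. Their main guarantee is that $\nabla F(\theta_k)\to0$ almost surely for a bounded smooth nonconvex objective $F$, provided that
$$\sum\alpha_k\gamma_k=\infty,\qquad\sum\alpha_k^2<\infty,\qquad\sum\alpha_k\gamma_k^3<\infty. \tag{2}$$
We ask which schedules actually have this property.

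### A. Motivation for This Work

**Accumulated noise.** The condition $\sum\alpha_k^2<\infty$ makes the total noise variance finite. It underlies the standard results that assume nothing about the iterates or the critical set [1], [5]. The differential equation method can dispense with it, but then assumes bounded iterates and a Sard-type property of $F$ [6]. Neither is available in [1], where the losses are bounded and hence not coercive.

**The best schedule is excluded.** The rate bound in [1] is optimized by $\alpha_k\asymp k^{-1/2}$ and $\gamma_k\asymp k^{-1/6}$. This pair violates two of the conditions in (2), which leaves open whether the algorithm or only the proof breaks down there. Later work treats two-point wireless estimators [7] and stabilizes one-measurement SPSA with a nonvanishing radius [8]. These results also give sufficient conditions only.

### B. Contribution

We determine the exact convergence region for polynomial schedules (Theorems 1 and 2). To our knowledge, this is the first such characterization for these methods.

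To leading order, the noise in (1) is isotropic. The iteration therefore resembles a Langevin diffusion at a temperature of order $\alpha_k/\gamma_k$. We show that it is nearly reversible over long windows, which keeps it from climbing even when its total noise variance is infinite.

Two effects break reversibility. The noise level depends on the position, and the mean update along random signs is not a gradient field. Each can drive the iterate uphill, and our examples show that the resulting thresholds are exact, including their boundaries.

The view of SPSA as annealing appears in [9]. Transport by a position-dependent temperature is the Büttiker–Landauer effect [10], [11]. The averaging of an oscillating drift in Appendix B uses an idea of Zvonkin [12]; see also [13].

## II. Algorithm

### A. The Recursion

We study (1) on $\mathbb R^d$ with
$$Y_k=y(\theta_k,\gamma_k\Phi_k,\omega_k).$$
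The sequences $(\Phi_k)$ and $(\omega_k)$ are i.i.d. and independent of each other. The history before round $k$ is $\mathcal H_k$. In the examples, $n\sim\mathcal N(0,\sigma_n^2)$ is independent noise with $\sigma_n>0$.

**Example 1 (1P-ZOFL [1]).** The server receives a superposed pilot $c$ from $N\ge2$ devices and broadcasts $\theta+cz$, where $z=\gamma\Phi$. It then receives
$$y(\theta,z,\omega)=\sum_{i=1}^Nh_if_i(\theta+cz,S_i)+n .$$
The variables $c,h_1,\dots,h_N$ are jointly Gaussian, centered, of unit variance, and independent of the samples $S_i$. The $h_i$ are independent, and channel memory gives $\mathbb E[ch_i]=\rho>0$. We put $F=\rho\sum_i\mathbb Ef_i(\cdot,S_i)$. These normalizations only rescale the objective and the step sizes of [1].

**Example 2 (SPSA [3], [4]).** Here $F=\mathbb Ef(\cdot,S)$, and
$$y=f(\theta+z,S)+n\qquad\text{or}\qquad y=\tfrac12\big[f(\theta+z,S)-f(\theta-z,S')\big]+n,$$
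with independent samples $S,S'$. Spall's gains are $a_k=\alpha_k\gamma_k$ and $c_k=\gamma_k$.

### B. The Estimated Gradient

**Assumption 1.** The vector $\Phi$ is symmetric, has moments of all orders, and satisfies $\mathbb E\Phi\Phi^\top=I$.

**Assumption 2.** The function $y(\cdot,\cdot,\omega)$ is bounded by $L(\omega)$ and is $L(\omega)$-Lipschitz, where $L$ has moments of all orders. The noise level $V(\theta)=\mathbb E\,y(\theta,0,\omega)^2$ is bounded away from zero. For $c$ either standard normal or a uniform sign,
$$\tfrac12\mathbb E\big[y(\theta,z,\omega)-y(\theta,-z,\omega)\big]=\mathbb E\big[cF(\theta+cz)\big]. \tag{3}$$

Both examples satisfy Assumption 2 when the sample losses are bounded and their Lipschitz constants have moments of all orders.

**Assumption 3.** The objective $F$ is bounded and has a bounded Lipschitz gradient. We call this class $\beta=0$. In class $\beta=1$, the Hessian is also Lipschitz.

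Let $\zeta$ be standard normal if $c$ is normal, and uniform on $[-1,1]$ if $c$ is a sign. Below, $C$ and $c_0$ are positive constants that may change between lines. They may depend on the problem and the schedule, but not on $k$.

**Lemma 1.** *Under Assumptions 1–3, $\mathbb E[g_k\mid\mathcal H_k]=\gamma_km_{\gamma_k}(\theta_k)$, where*
$$m_\gamma(\theta)=\mathbb E\big[\Phi\Phi^\top\nabla F(\theta+\gamma\zeta\Phi)\big].$$

1. *The field $m$ is bounded and Lipschitz in $(\theta,\gamma)$, and $\|m_\gamma-\nabla F\|_\infty\le C\gamma^{1+\beta}$.*
2. *If $\Phi$ is rotation invariant, then $m_\gamma=\nabla F_\gamma$ for an average $F_\gamma$ of translates of $F$. Moreover, $F_0=F$ and $\|F_\gamma-F_{\gamma'}\|_\infty\le C|\gamma-\gamma'|$.*
3. *The function $V$ is bounded and Lipschitz. Every conditional moment of $g_k$ is bounded, and $\mathbb E[g_kg_k^\top\mid\mathcal H_k]=V(\theta_k)I+O(\gamma_k)$.*

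Proof: See Appendix A.

## III. Convergence Analysis

**Assumption 4.** The schedule is $\alpha_k=\alpha_0(1+k)^{-\upsilon_1}$ and $\gamma_k=\gamma_0(1+k)^{-\upsilon_2}$, with $\alpha_0,\gamma_0,\upsilon_1,\upsilon_2>0$.

Assumptions 1–4 hold from now on. The relevant conditions are the following.

| Condition | Series | Exponents |
|---|---|---|
| (C1) | $\sum\alpha_k\gamma_k=\infty$ | $\upsilon_1+\upsilon_2\le1$ |
| (C2) | $\sum\alpha_k^3/\gamma_k<\infty$ | $3\upsilon_1-\upsilon_2>1$ |
| (C3), $\beta=0$ | $\sum\min\{\alpha_k\gamma_k^3,\gamma_k^6\}<\infty$ | $\upsilon_1+3\upsilon_2>1$ or $\upsilon_2>1/6$ |
| (C3), $\beta=1$ | $\sum\alpha_k\gamma_k^5<\infty$ | $\upsilon_1+5\upsilon_2>1$ |

Define the effective step, the elapsed time and the temperature by
$$\eta_k=\alpha_k\gamma_k,\qquad t_k=\sum_{l<k}\eta_l,\qquad T_k=\frac{\alpha_k}{2\gamma_k},$$
so that $\alpha_k^2=2\eta_kT_k$. Also put
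$$\lambda_k=\max\{\gamma_k,\sqrt{T_k}\},\qquad b_k=\gamma_k^2/\lambda_k^{1-\beta}.$$
Conditions (C2) and (C3) say that $\sum\eta_kT_k^2$ and $\sum\eta_kb_k^2$ are finite. Informally, $T_k$ and $b_k$ are the sizes of the two nonreversible forces, and a small force can raise the objective at a rate proportional to its square.

### A. Convergence Inside the Region

Write $\theta_{k+1}-\theta_k=-\eta_km_{\gamma_k}(\theta_k)+M_{k+1}-M_k$, where $M$ is a martingale. The next two lemmas control short periods.

**Lemma 2.** *Suppose that (C1) holds and $\upsilon_2<\upsilon_1$. Fix $\epsilon>0$. Given $\mathcal H_{k_0}$, with probability at least $1-C/k_0$,*
$$\|M_l-M_j\|\le j^\epsilon\sqrt{T_j(t_l-t_j)}$$
*for all $l>j\ge k_0$ with $t_l-t_j\le1$. In particular, almost surely this holds for all large $j$.*

**Lemma 3.** *Let $G$ have a Lipschitz gradient. There is $s_0\in(0,1]$, depending only on the Lipschitz constant, such that the following holds on the event of Lemma 2. If $s=t_l-t_j\le s_0$ and $\|m_{\gamma_i}-\nabla G\|_\infty\le\nu$ for $j\le i<l$, then*
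$$G(\theta_l)\le G(\theta_j)-\frac s2\|\nabla G(\theta_j)\|^2+C\big(j^{2\epsilon}T_j+\nu^2\big).$$

Proofs: See Appendix B-A.

For long periods we use a reference potential $G_k$. In general, $G_k=F$. For rotation-invariant $\Phi$, we may instead take $G_k=F_{\gamma_k}$ and replace $b_k$ by $0$. In either case, put
$$u_k=m_{\gamma_k}-\nabla G_k,\qquad e_k=T_k+\gamma_k\sqrt{T_k}+b_k .$$

**Lemma 4 (no climbing).** *Suppose that $\upsilon_2<\upsilon_1\le1/2$ and $\sum\eta_ke_k^2<\infty$. For small enough $\epsilon>0$, define windows by $k_1=1$ and $k_{i+1}=k_i+\lceil k_i^{1+4\epsilon}T_{k_i}\rceil$. Almost surely, for all large $i$ and all $k_i\le j<l\le k_{i+1}$,*
$$G_{k_i}(\theta_l)<G_{k_i}(\theta_j)+3k_i^{3\epsilon}T_{k_i}.$$

Proof: See Appendix B-B.

These increases are summable over the windows, although $\sum\alpha_k^2=\infty$.

**Theorem 1.** *If (C1)–(C3) hold, then almost surely $F(\theta_k)$ converges and $\nabla F(\theta_k)\to0$. If $\Phi$ is rotation invariant, (C3) may be replaced by $\sum\alpha_k^2\gamma_k^2<\infty$.*

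Proof: See Appendix B-C.

### B. Failure Outside the Region

**Theorem 2.** *Take any of the three methods in Examples 1 and 2, with $d\ge2$ and $\Phi$ uniform on $\{-1,1\}^d$. Fix $\beta\in\{0,1\}$. If one of (C1)–(C3) fails, there are infinitely differentiable losses satisfying Assumptions 2 and 3 such that, from every initial point,*
$$\mathbb P\Big(\limsup_k\|\nabla F(\theta_k)\|>0\Big)>0 .$$
*If (C1) or (C2) fails, the same holds for every $d\ge1$ and every $\Phi$ satisfying Assumption 1.*

Proof: See Appendix C.

For 1P-ZOFL, the losses in all these counterexamples are deterministic.

## IV. Consequences for Step-Size Selection

The table shows whether almost sure convergence holds for every admissible loss.

| $(\upsilon_1,\upsilon_2)$ | Remark | Signs, $\beta=0$ | Signs, $\beta=1$ | Sphere, $\beta=0$ |
|---|---|---|---|---|
| $(0.51,0.18)$ | Experiments of [1] | yes | yes | yes |
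| $(1/2,1/6)$ | Optimizes the bound of [1] | **no** | yes | **yes** |
| $(0.501,0.101)$ | Recommended SPSA gains [14] | **no** | yes | yes |
| $(0.45,0.25)$ | $\sum\alpha_k^2=\infty$ | **yes** | yes | yes |
| $(0.40,0.25)$ | Violates (C2) | no | no | no |

For $\beta=0$, the exact region consists of the region (2) together with the triangle
$$\upsilon_1\le1/2,\qquad 1/6<\upsilon_2<3\upsilon_1-1 .$$
Thus $\upsilon_1$ can approach $7/18$. With a Lipschitz Hessian, it can approach $3/8$.

At $(1/2,1/6)$, apply inequality (11) below with $G_k=F$ and sum over $K/2\le k<K$. The average of $\mathbb E\|\nabla F(\theta_k)\|^2$ over this range is then $O(K^{-1/3})$. Spherical perturbations combine this rate with almost sure convergence. With random signs, that guarantee is lost at this schedule.

## V. Conclusion

For polynomial schedules and random signs, (C1)–(C3) characterize the almost sure convergence of 1P-ZOFL and SPSA. The analysis assumes independent rounds and a positive noise floor. The two uphill examples have unbounded trajectories, which the setting of [1] permits. We leave open the exact region for bounded iterates, for irregular schedules, and for spherical perturbations.

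## Appendix A: On the Estimated Gradient

The symmetry of $\Phi$ and (3) give
$$\mathbb E[\Phi\,y(\theta,\gamma\Phi,\omega)]=\mathbb E[c\Phi F(\theta+\gamma c\Phi)].$$
The identity $\mathbb E[c\varphi(c)]=\mathbb E\varphi'(\zeta)$ turns this into $\gamma m_\gamma(\theta)$.

Boundedness and Lipschitz continuity pass from $\nabla F$ to $m$, and $m_0=\nabla F$. Since $\mathbb E\zeta=0$, Taylor's formula also gives, whenever the right sides are finite,
$$\|m_\gamma-\nabla F\|_\infty\le C\gamma^2\|\nabla^3F\|_\infty,\qquad\|\nabla(m_\gamma-\nabla F)\|_\infty\le C\gamma^2\|\nabla^4F\|_\infty. \tag{4}$$
This proves part 1.

Let $\Theta$ be uniform on the unit sphere and $\Theta'$ uniform in the unit ball. The divergence theorem gives $\mathbb E[\Theta F(\theta+r\Theta)]=(r/d)\nabla\mathbb EF(\theta+r\Theta')$, as in [15]. Part 2 follows with
$$F_\gamma(\theta)=d^{-1}\mathbb E\big[c^2\|\Phi\|^2F(\theta+\gamma c\|\Phi\|\Theta')\big].$$

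Part 3 follows from the bounds on $y$, since replacing $y(\theta,\gamma\Phi,\omega)$ by $y(\theta,0,\omega)$ changes it by at most $\gamma L\|\Phi\|$. ∎

## Appendix B: Convergence of the Algorithm

### A. Proofs of Lemmas 2 and 3

The sequence $T_k$ decreases, so Burkholder's inequality gives
$$\|M_l-M_j\|_{L^p}\le C_p\Big(\sum_{j\le i<l}\alpha_i^2\Big)^{1/2}\le C_p\sqrt{2T_j(t_l-t_j)} .$$
This also holds conditionally on $\mathcal H_{k_0}$. By (C1), $\eta_i\ge c_0/i$, so at most $Cj$ indices $l>j$ satisfy $t_l-t_j\le1$. Markov's inequality with $p\epsilon\ge3$ and a union bound prove Lemma 2.

For Lemma 3, put
$$v=\nabla G(\theta_j),\qquad D=\max_{j\le i\le l}\|\theta_i-\theta_j\|,\qquad R=j^\epsilon\sqrt{T_js}+\nu s .$$
Then $\|\theta_i-\theta_j+(t_i-t_j)v\|\le CsD+R$. For small $s_0$, this gives $D\le2(s\|v\|+R)$. Smoothness and Young's inequality now yield
$$G(\theta_l)-G(\theta_j)\le-s\|v\|^2+\|v\|(CsD+R)+CD^2\le-\tfrac s2\|v\|^2+CR^2/s.\qquad∎$$

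### B. Proof of Lemma 4: No Climbing

Fix a window that starts at a large index $k$, and drop the subscript $k$ from all quantities. Put
$$\Lambda=k^\epsilon,\qquad\delta=\Lambda^3T,\qquad\ell=\lceil\Lambda^4kT\rceil .$$
The summable sequence $\eta_ke_k^2$ is comparable to a power of $k$, and $k\eta T=k\alpha^2/2\ge c_0$. We can therefore choose $\epsilon$ so that
$$\Lambda^{20}k\eta e^2\to0,\qquad\Lambda^{20}e^2=o(T),\qquad\Lambda^{20}T\to0. \tag{5}$$

Over $O(\ell)$ steps, the step sizes change by a factor $1+O(\Lambda^4T)$. Also $\|u\|_\infty\le C\sqrt T$. When $\beta=1$ or $G=F_\gamma$, this follows from $\|u\|_\infty\le Cb$. In the remaining case, $b=o(\sqrt T)$ forces $\gamma<\sqrt T$, and $\|u\|_\infty\le C\gamma$.

We write "w.h.p." for probability $1-O(k^{-4})$ and fix a moment order $p$ that is large in terms of $\epsilon$.

**Step 1: Reduction to a slow excursion.** Suppose that the claimed inequality fails in this window, and choose a violating pair $j<l'$ with $l'-j$ minimal. Then $G(\theta_i)\ge G(\theta_j)$ for $j\le i\le l'$. Let $l$ be the first index after $j$ with $G(\theta_l)\ge G(\theta_j)+\delta$.

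By Lemma 3, $G$ rises by at most $C\Lambda^2T=o(\delta)$ in time $s_0$. Hence, for $j\le i\le l$, we have $G(\theta_i)\le G(\theta_j)+2\delta$ and $t_{l'}-t_i>s_0$. Applying Lemma 3 from $i$ over a time between $s_0/2$ and $s_0$ gives $\|\nabla G(\theta_i)\|^2\le C\delta$.

Let $\mathcal E_j$ be the event that some $l>j$ in the window satisfies $G(\theta_l)\ge G(\theta_j)+\delta$ and
$$0\le G(\theta_i)-G(\theta_j)\le2\delta,\qquad\|\nabla G(\theta_i)\|\le\Lambda^2\sqrt T\qquad(j\le i\le l). \tag{6}$$
By a union bound and the Borel–Cantelli lemma, it suffices to prove $\mathbb P(\mathcal E_j)=O(k^{-4})$ for each fixed $j$ in the window.

**Step 2: Coupling with Brownian motion.** We use the following theorem of Bonis [16]. Let $p\ge2$, and let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^d$ with identity covariance and a finite moment of order $p+2$. They can be coupled with a standard normal vector $\Xi$ so that
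$$\Big\|\sum_i\xi_i-\sqrt n\,\Xi\Big\|_{L^p}\le C,$$
where $C$ depends only on $d$, $p$ and a bound on that moment.

Put $\tau=\sqrt\eta=\gamma\sqrt{2T}$, so that $\tau+\sqrt{T\tau}\le Ce$. Starting at $j_0=j$, form blocks by
$$x_a=\theta_{j_a},\qquad n_a=\Big\lceil\frac{\tau}{\eta V(x_a)}\Big\rceil,\qquad j_{a+1}=j_a+n_a .$$
Assign duration $\tau$ to each block. A deterministic number of blocks, of total duration $H\le C\eta\ell$, covers the rest of the window and uses $O(\ell)$ steps.

Given the past, the frozen vectors $\xi_i=-\Phi_iy(x_a,0,\omega_i)$ in block $a$ are i.i.d. and centered, with covariance $V(x_a)I$. Couple their sum with $\sqrt{n_aV(x_a)}\,\Xi_a$, choosing the optimal coupling measurably in $x_a$. Then $\Xi_a$ is standard normal and independent of the earlier blocks. We claim that
$$x_{a+1}-x_a=-\tau\frac mV(x_a)+\sqrt{2T\tau}\,\Xi_a+D_a+R_a, \tag{7}$$
where $D_a$ is a martingale difference and
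$$\|D_a\|_{L^p}\le C\sqrt\tau\Lambda^4e,\qquad\|R_a\|_{L^p}\le C\tau\Lambda^4e .$$

Within the block, $\|\theta_i-x_a\|_{L^p}\le C(\tau+\sqrt{T\tau})\le Ce$. Also $n_a\eta V(x_a)=\tau(1+O(\tau))$. There are three errors, each measured in $L^p$.

- Replacing $M_{i+1}-M_i$ by $\alpha\xi_i$ gives martingale differences of size $C\alpha(\Lambda^4T+\gamma+e)$. Their sum has size $C\sqrt{T\tau}(\Lambda^4T+\gamma+e)\le C\sqrt\tau\Lambda^4e$.
- Replacing $\alpha\sum\xi_i$ by $\sqrt{2T\tau}\,\Xi_a$ gives a conditionally centered error of size $C\alpha=C\tau\sqrt{2T}\le C\sqrt\tau e$.
- Freezing the drift gives an error of size $C\tau(\Lambda^4T+e+\tau)$.

The first two form $D_a$ and the third is $R_a$. This proves (7).

Using independent Brownian bridges, construct a Brownian motion $B$ whose block increments are $\sqrt\tau\,\Xi_a$. Reveal all other variables of a block only at its end. Then $B$ remains a Brownian motion in the resulting filtration. The adapted process $Z_t=x_{\lfloor t/\tau\rfloor}$ satisfies
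$$Z_t=x_0-\int_0^t\frac mV(Z_s)\,ds+\sqrt{2T}B_t+E_t .$$
Here $E_t$ consists of the accumulated $D_a+R_a$ and a partial-block term of size $C(\tau+\sqrt{T\tau})$ in $L^p$.

A unit interval contains $O(1/\tau)$ blocks. Burkholder's inequality, Markov's inequality and a union bound therefore give, w.h.p.,
$$\|E_t-E_s\|\le\Lambda^5e\quad(|t-s|\le1),\qquad\|\theta_i-x_a\|\le\Lambda e\quad(j_a\le i<j_{a+1}). \tag{8}$$
Let $t^*\le H$ be the first time at which the first bound in (8) fails or $Z_t$ violates the inequalities in (6), with $t^*=H$ if there is no such time.

For an adapted process $E$, extended by zero to negative times, write $\bar E_t=\int_{t-1}^tE_s\,ds$. This process is adapted and absolutely continuous, with derivative $E_t-E_{t-1}$. A bound on the increments of $E$ over unit intervals bounds both this derivative and $E-\bar E$.

**Step 3: Averaging the bias.** Put $J_t=\int_0^t(u/V)(Z_s)\,ds$. We show that, w.h.p.,
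$$\|J_t-J_s\|\le\Lambda^6e\qquad(s,t\le t^*,\ |t-s|\le1). \tag{9}$$
This is immediate if $\|u\|_\infty\le Cb$. It remains to treat $\beta=0$ and $G=F$, where $\gamma<\sqrt T$ and $b=\gamma^2/\sqrt T$.

Before $t^*$, the process $\hat Z=Z-E+\bar E$ is within $\Lambda^5e$ of $Z$. It is an Itô process with noise $\sqrt{2T}\,dB$ and drift at most $C\Lambda^2\sqrt T$. Thus, w.h.p., it moves by at most $C\Lambda^2\sqrt T$ on each interval $[i,i+1]$ with $i$ an integer. On that interval, replacing $(u/V)(Z_s)$ by $u(\hat Z_s)/V(\hat Z_i)$ costs at most
$$C\Lambda^5e+C\gamma\Lambda^2\sqrt T\le C\Lambda^5e .$$

Let $P_r$ denote convolution with $\mathcal N(0,2TrI)$. The map from $F$ to its bias $u$ commutes with $P_r$. Applying (4) to $P_rF$, and using that $u$ is Lipschitz, gives
$$\|P_ru\|_\infty\le\frac{C\gamma^2}{\sqrt{Tr}},\qquad\|\nabla P_ru\|_\infty\le C\min\Big\{1,\frac{\gamma^2}{Tr}\Big\}.$$
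The function $w(s,\cdot)=\int_0^{i+1-s}P_ru\,dr$ therefore satisfies
$$\partial_sw+T\Delta w=-u,\qquad\|w\|_\infty\le Cb,\qquad\|\nabla w\|_\infty\le C(\gamma^2/T)\log k .$$
By Itô's formula, for $i\le t\le\min\{i+1,t^*\}$,
$$\int_i^tu(\hat Z_s)\,ds=w(i,\hat Z_i)-w(t,\hat Z_t)+\int_i^t\nabla w(s,\hat Z_s)\,d\hat Z_s .$$
The drift bound and the exponential martingale inequality bound the right side by $C\Lambda^2b\log k$, w.h.p. and uniformly in $i$ and $t$. This proves (9). From now on, $t^*$ also stops at the first failure of (9).

**Step 4: Comparison with a reversible diffusion.** Put $X=Z-(E-J)+(\bar E-\bar J)$. Before $t^*$, we have $\|X-Z\|\le2\Lambda^6e$ and
$$dX_t=-\frac{\nabla G}{V}(Z_t)\,dt+d(\bar E_t-\bar J_t)+\sqrt{2T}\,dB_t .$$
Let $\tilde G$ and $\tilde V$ be mollifications of $G$ and $V$ at scale $T$, and define
$$U=\frac{\tilde G-\tilde G(x_0)}{\tilde V},\qquad\text{so that}\qquad\nabla U=\frac{\nabla\tilde G}{\tilde V}-U\frac{\nabla\tilde V}{\tilde V}.$$
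The function $U$ is smooth, $\nabla U$ is bounded, and $\|\Delta U\|_\infty\le C/T$. By (6), $|U(X_t)|\le C\Lambda^6e$ before $t^*$. Hence
$$dX_t=-\nabla U(X_t)\,dt+v_t\,dt+\sqrt{2T}\,dB_t,\qquad\|v_t\|\le C\Lambda^6e, \tag{10}$$
with $v$ adapted. After $t^*$, continue $X$ as the solution of (10) with $v=0$.

Suppose that $\mathcal E_j$, (8) and (9) hold, and let $l$ lie in block $a$. Then $\|X_{a\tau}-\theta_l\|\le3\Lambda^6e$. By (5) and (6),
$$G(X_{a\tau})\ge G(\theta_l)-C\Lambda^8e\sqrt T-C\Lambda^{12}e^2\ge G(x_0)+\delta-o(T).$$
Also, w.h.p., $\|X_t-x_0\|\le k^2$ on $[0,H]$. It thus suffices to bound the probability of
$$\mathcal A=\{U(X_{a\tau})\ge c_0\delta\text{ and }\|X_{a\tau}-x_0\|\le k^2\text{ for some }1\le a\le H/\tau\}.$$

By Girsanov's theorem, there is a measure $\mathbb Q$ under which $X$ solves (10) with $v=0$. The Cauchy–Schwarz inequality and (5) give
$$\mathbb P(\mathcal A)^2\le\mathbb Q(\mathcal A)\exp\big(CH\Lambda^{12}e^2/T\big)\le\mathbb Q(\mathcal A)\exp\big(C\Lambda^{16}k\eta e^2\big)\le2\,\mathbb Q(\mathcal A).$$

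**Step 5: A reversible diffusion does not climb.** Under $\mathbb Q$, the transition density of $X$ is
$$\exp\Big(\frac{U(x)-U(x')}{2T}\Big)\,\mathcal K_t(x,x').$$
Here $\mathcal K_t$ is the symmetric kernel of the contraction semigroup on $L^2(\mathbb R^d)$ generated by
$$T\Delta-\frac{\|\nabla U\|^2}{4T}+\frac{\Delta U}{2}.$$
The Feynman–Kac formula gives $\mathcal K_t\le\exp(Ct/T)(4\pi Tt)^{-d/2}$. At $t=\min\{\tau,T\}$, this is at most $k^C$.

The diagonal $\mathcal K_t(x,x)=\|\mathcal K_{t/2}(x,\cdot)\|_{L^2}^2$ is nonincreasing in $t$, and $\mathcal K_t(x,x')^2\le\mathcal K_t(x,x)\mathcal K_t(x',x')$. Hence $\mathcal K_t\le k^C$ for every $t\ge\tau$. Since $U(x_0)=0$, integrating over the ball and summing over $a$ gives
$$\mathbb Q(\mathcal A)\le k^C\exp(-c_0\Lambda^3).$$
This decays faster than every power of $k$. ∎

### C. Proof of Theorem 1

Conditions (C1) and (C2) imply $\upsilon_2<\upsilon_1$. We first show that $G_k(\theta_k)$ converges almost surely.

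Suppose that $\upsilon_1>1/2$, the classical case. Smoothness gives
$$\mathbb E[G_k(\theta_{k+1})\mid\mathcal H_k]\le G_k(\theta_k)-\frac{\eta_k}2\|\nabla G_k(\theta_k)\|^2+\frac{\eta_k}2\|u_k\|_\infty^2+C\alpha_k^2 . \tag{11}$$
The last two terms are summable. For $\beta=0$, this uses the fact that (C3) and $\upsilon_1>1/2$ imply $\upsilon_1+3\upsilon_2>1$. Also $\sum\|G_{k+1}-G_k\|_\infty<\infty$ by Lemma 1. Thus $G_k(\theta_k)$ is a bounded supermartingale up to summable deterministic terms, and it converges.

Now suppose that $\upsilon_1\le1/2$. Under (C3), we have $\gamma_k\sqrt{T_k}\le T_k+\gamma_k^2\le T_k+b_k$ for large $k$. In the rotation-invariant case, $\eta_k\gamma_k^2T_k=\alpha_k^2\gamma_k^2/2$. Either way, $\sum\eta_ke_k^2<\infty$, so Lemma 4 applies. Since $k_{i+1}/k_i\to1$,
$$\sum_ik_i^{3\epsilon}T_{k_i}\le\sum_i(k_{i+1}-k_i)k_i^{-1-\epsilon}<\infty .$$
The bounded sequence $G_{k_i}(\theta_{k_i})$ therefore has summable positive increments and converges. Up to vanishing errors, Lemma 4 bounds each value in a window above by the first value and below by the last. Hence the whole sequence converges.

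In both cases, $F(\theta_k)$ converges because $\|G_k-F\|_\infty\to0$. Finally, apply Lemma 3 with $G=F$, $\nu=C\gamma_j$, a small $\epsilon$, and $l$ such that $s_0/2\le t_l-t_j\le s_0$. It gives
$$\frac{s_0}4\|\nabla F(\theta_j)\|^2\le F(\theta_j)-F(\theta_l)+o(1)\to0.\qquad∎$$

## Appendix C: Proof of Theorem 2

Here $\Delta$ denotes a one-step increment and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal H_k]$. We use two facts throughout.

First, $\Delta\theta_k\to0$ almost surely, by the moment bounds and the Borel–Cantelli lemma. Second, the Gaussian noise $n$ gives the first coordinate of $\theta_{k_0}$ full support for every $k_0\ge2$. For random signs, the same holds for the first two coordinates jointly. We may therefore start from a chosen open set at a large index $k_0$, at the cost of a positive factor in probability.

### A. Stalling and Overheating

Take $F=\sin q$, where $q$ is the first coordinate of $\theta$.

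If $\upsilon_1>1/2$ and (C1) fails, both $\sum\eta_k$ and $\sum\alpha_k^2$ are finite. Start from $|q_{k_0}|<1/4$ with $k_0$ large. By Doob's inequality, with positive probability $|q_k|\le1/2$ for all later $k$.

Next let $\upsilon_1\le1/2$ and $\upsilon_2\ge\upsilon_1$, so that $\eta_k\le C\alpha_k^2$. If $\nabla F(\theta_k)\to0$, then $q_k$ tends to one of the countably many zeros $q^*$ of the cosine. For $\psi(q)=1-\cos(q-q^*)$, Taylor's formula gives $\mathbb E_k\Delta\psi\ge c_0\alpha_k^2$ near $q^*$ for large $k$. Since $\sum\alpha_k^2=\infty$, the martingale strong law shows that the martingale part of $\psi(q_k)$ is $o(\sum_{l<k}\alpha_l^2)$. Convergence to $q^*$ would force $\psi(q_k)\to\infty$, so it has probability zero.

In all remaining cases, $\upsilon_2<\upsilon_1$ and either $\sum\eta_kT_k^2$ or $\sum\eta_kb_k^2$ diverges. Then $\upsilon_1+\upsilon_2<1$ and $t_k\asymp k\eta_k\to\infty$. For polynomial schedules, the divergence means, respectively,
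$$T_k\ge c_0/\sqrt{t_k}\qquad\text{or}\qquad b_k\ge c_0/\sqrt{t_k}. \tag{12}$$

### B. An Escape Criterion

**Lemma 5.** *Let $Z_k$ be adapted, let $\mathcal S_k\in\mathcal H_k$, and fix $\kappa>0$. Suppose that for large $k$, on $\mathcal S_k\cap\{Z_k\ge\kappa\sqrt{t_k}\}$,*
$$\mathbb E_k\Delta Z\ge2\kappa^2\eta_k/Z_k,\qquad\mathbb E_k(\Delta Z)^2\le C\alpha_k^2 .$$
*Start from $Z_{k_0}\ge2\kappa\sqrt{t_{k_0}}$. With conditional probability tending to one as $k_0\to\infty$, we have $Z_l\ge\kappa\sqrt{t_l}$ for every $l$ such that $\mathcal S_{k_0},\dots,\mathcal S_{l-1}$ occur.*

*Proof.* Stop at the first failure of $\mathcal S_k$ or of $Z_k\ge\kappa\sqrt{t_k}$. The martingale part of the stopped process has variance at most $C\sum_{l<k}\alpha_l^2=O(t_k^{1-\epsilon})$ for some $\epsilon>0$. By Doob's inequality on dyadic ranges of $t_k$, its absolute value stays below $\kappa\sqrt{t_k}/8$ with probability tending to one.

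On this event, suppose that the lower bound first fails at $l$. Let $j<l$ be the last index with $Z_j\ge2\kappa\sqrt{t_j}$. For $j<i<l$, the drift is at least $\kappa\eta_i/\sqrt{t_i}\ge2\kappa(\sqrt{t_{i+1}}-\sqrt{t_i})$. Hence
$$Z_l\ge2\kappa\sqrt{t_j}+2\kappa\big(\sqrt{t_l}-\sqrt{t_{j+1}}\big)-\kappa\sqrt{t_l}/4>\kappa\sqrt{t_l},$$
a contradiction. ∎

Both examples below use a slow ramp interrupted by cliffs. Let $\sigma$ be a smooth nondecreasing step from $0$ to $1$ on $[0,1]$, and put
$$\Gamma(q)=\log q-\sum_{j\ge1}\sigma(q-\exp j)\qquad(q\ge1).$$
Extend $\Gamma$ smoothly so that it is constant for $q\le0$. Then $\Gamma$ and all its derivatives are bounded, and $\Gamma'(q)\le1/q$ for $q\ge1$. Moreover, $\Gamma'\le-1/2$ on intervals of a fixed length that tend to infinity. A sequence that tends to infinity with vanishing increments visits all but finitely many of these intervals. In both examples, it therefore suffices to prove that $q_k\to\infty$ with positive probability.

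### C. Failure of (C2): Climbing by Uneven Noise

Here $\upsilon_1<1/2$, so $k\alpha_k^2\to\infty$. Let $q$ be the first coordinate. Choose a smooth bounded function $\Gamma_0$, constant for $q\le0$, with $\Gamma_0'(q)=(\cos q)/q$ for $q\ge1$. For a small $A\in(0,1]$, set
$$F=A(\Gamma_0+\Gamma/8),\qquad V(q)=\frac{V_0}{2-\cos q}.$$

Each method can realize this pair through an auxiliary function $W(q)$.

- In Example 1, take $f_{1,2}=(F\pm W)/(2\rho)$ and all other losses zero. Then $V=(F^2+W^2)/(2\rho^2)+\sigma_n^2$.
- In Example 2, take $f=F+SW$, with $S$ a uniform sign. Then $V=F^2+W^2+\sigma_n^2$ or $V=W^2/2+\sigma_n^2$.

For a large $V_0$ independent of $A$, each equation has a smooth bounded solution $W\ge1$ with bounded derivatives.

The function $(2-\cos q)(\cos q+\tfrac18)+\tfrac14$ has mean zero over a period. Hence there is a smooth periodic $\chi$ with
$$V\chi''=\cos q+\frac18+\frac1{4(2-\cos q)}.$$
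Let $\hat\chi$ be smooth, constant for $q\le0$, and equal to $\chi(q)/q$ for $q\ge1$. Define
$$\psi_k(q)=q+A\hat\chi(q)/T_k,\qquad Z_k=\psi_k(q_k),\qquad\kappa=\sqrt A/6 .$$

Suppose that $Z_k\ge\kappa\sqrt{t_k}$. By (12), $|Z_k-q_k|\le CA\sqrt{t_k}$, so $q:=q_k\ge\kappa\sqrt{t_k}/2$ when $A$ is small. Thus $\mu:=A/(T_kq)\le C\sqrt A$ and $|Z_k-q|\le C\mu$. Also
$$\psi_k'(q)=1+O(\mu)>0,\qquad\psi_k''(q)=\mu\big(\chi''(q)+o(1)\big).$$
Since $F'(q)\le A(\cos q+\tfrac18)/q$, Lemma 1 gives
$$\mathbb E_k\Delta q\ge-\frac{\eta_kA}q\Big(\cos q+\frac18+o(1)\Big),\qquad\mathbb E_k(\Delta q)^2=2\eta_kT_k\big(V(q)+o(1)\big).$$

The cubic Taylor remainder is $O(\mu\alpha_k^3)$, and the change from $\psi_k$ to $\psi_{k+1}$ is $O(\mu/k)$. Jumps larger than $q/2$ are negligible, since their probability is $O((\alpha_k/q)^p)$ for every $p$. All these errors are $o(\mu\alpha_k^2)=o(\eta_kA/q)$. For small $A$ and large $k$, it follows that
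$$\mathbb E_k\Delta Z\ge\frac{\eta_kA}q\Big(\frac1{12}-C\sqrt A-o(1)\Big)\ge\frac{\eta_kA}{18Z_k}=\frac{2\kappa^2\eta_k}{Z_k}.$$
The same estimates give $\mathbb E_k(\Delta Z)^2\le C\alpha_k^2$. Lemma 5, with no side condition, shows that $q_k\to\infty$ with positive probability.

### D. Failure of (C3): Climbing an Oblique Valley

Use the orthogonal coordinates
$$x=\tfrac12(3\theta^{(1)}-\theta^{(2)}),\qquad q=\tfrac12(\theta^{(1)}+3\theta^{(2)}).$$
In these coordinates, a sign vector becomes $\pm(1,2)$ or $\pm(2,-1)$, with equal probabilities. Choose a compactly supported function $\phi$, smooth except at $0$ when $\beta=0$, such that on $[-1,1]$
$$\phi'(x)=x+x_+\quad(\beta=0),\qquad\phi'(x)=x+x^2/2\quad(\beta=1).$$
For a smooth probability density $\varpi$ supported in $[-1,1]$ and $A\in(0,1]$, set
$$F=\int\phi\Big(x-\frac z{1+q^2}\Big)\varpi(z)\,dz+A\Gamma(q).$$
This function is infinitely differentiable and belongs to class $\beta$. Its gradient differs from that of $\phi(x)+A\Gamma(q)$ by $O(q^{-2})$. Use the deterministic losses $f_i=F/(\rho N)$ in Example 1 and $f=F$ in Example 2.

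We drop the index $k$ and work where $|x|\le1/2$ and $q\ge\kappa\sqrt t/2$, for a constant $\kappa$ chosen below. By (12), $q^{-2}=O(\gamma^2)$ there. Write $\phi_j'(x)=\mathbb E\phi'(x+j\gamma\zeta)$, and define $\Gamma_j'$ in the same way. Lemma 1 gives
$$\mathbb E_k\Delta x=-\eta\big[\tfrac12(\phi_1'+4\phi_2')+A(\Gamma_2'-\Gamma_1')+O(q^{-2})\big],$$
$$\mathbb E_k\Delta q=\eta\big[\phi_2'-\phi_1'-A(2\Gamma_2'+\tfrac12\Gamma_1')+O(q^{-2})\big].$$
We have $\Gamma_2'-\Gamma_1'=O(\gamma^2)$ and $\Gamma_j'(q)\le2/q$ for large $q$. For large $k$, therefore,
$$\mathbb E_k\Delta x=-\tfrac\eta2\big(\phi_1'+4\phi_2'+O(\gamma^2)\big),\qquad\mathbb E_k\Delta q\ge\eta\big(\phi_2'-\phi_1'-6A/q\big). \tag{13}$$

We construct $Z=q+O(1)$ with $\mathbb E_k(\Delta Z)^2\le C\alpha^2$ and
$$\mathbb E_k\Delta Z\ge\eta\,(c_1b-6A/q), \tag{14}$$
where $c_1\in(0,1]$ does not depend on $A$ or $\kappa$.

*Case $\beta=1$.* Here $\phi_2'-\phi_1'=\tfrac32\gamma^2\mathbb E\zeta^2+O(\gamma^3)$ and $b=\gamma^2$, so $Z=q$ works.

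*Case $\beta=0$.* Now
$$\phi_2'-\phi_1'=\gamma\,w_0(x/\gamma)+O(\gamma^3),\qquad w_0(z)=\mathbb E(z+2\zeta)_+-\mathbb E(z+\zeta)_+ .$$
By convexity, $w_0\ge0$. For both laws of $\zeta$, we have $w_0\ge c_0$ on $[-1,1]$. Thus $q$ is pushed forward whenever $|x|\le\gamma$, and a correction term will account for the time spent elsewhere.

Let $\iota$ be smooth and nonnegative, with $\iota(z)=|z|$ for $|z|\ge1/2$. Define
$$\Psi(x)=\gamma\iota(x/\gamma)+\lambda\big[1-\exp(-\gamma\iota(x/\gamma)/\lambda)\big].$$
Then $|\Psi'|\le C$ and $|\Psi''|\le C/\gamma$. For $|x|\ge\gamma/2$,
$$\Psi'(x)\operatorname{sign}x\ge1,\qquad\Psi''(x)=-\lambda^{-1}\exp(-|x|/\lambda).$$

Suppose that $\gamma\le|x|\le1/2$. Up to $O(\gamma^3)$, the sum $\phi_1'+4\phi_2'$ is at least $5x$ for positive $x$. For negative $x$, it is at most $5x+9\gamma\mathbb E\zeta_+\le1.4x$, since $\mathbb E\zeta_+\le0.4$. By (13), the drift of $x$ points toward zero and has size at least $c_0\eta|x|$.

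Moreover, $\mathbb E_k(\Delta x)^2\ge c_0\eta T$. Jumps with $|\Delta x|>\gamma/2$ have probability $O(T^p)$ for every $p$, so they contribute $o(\eta\lambda)$. Taylor's formula, with $\Psi$ held fixed, gives
$$\mathbb E_k\Delta\Psi\le-c_0\eta\Big(|x|+\frac T\lambda\exp(-|x|/\lambda)\Big)+o(\eta\lambda)\le-c_0\eta(|x|+\lambda).$$
The last step uses that either $|x|\ge\lambda$ or $\lambda^2=T$. For $|x|\le\gamma$, we have instead
$$\mathbb E_k\Delta\Psi\le C\eta\gamma+C\alpha^2/\gamma\le C\eta\lambda^2/\gamma .$$

Now take $Z=q-\epsilon_0(\gamma^2/\lambda^2)\Psi(x)$ for a small constant $\epsilon_0>0$. Changing the parameters from $k$ to $k+1$ changes the correction by $O((\gamma^2/\lambda^2)(|x|+\lambda)/k)$ in conditional $L^2$. This is negligible because $k\eta\to\infty$.

For $|x|\ge\gamma$, the correction contributes a drift of at least $c_0\epsilon_0\eta\gamma^2/\lambda=c_0\epsilon_0\eta b$. For $|x|\le\gamma$, the forward push and the correction together contribute at least $(c_0-C\epsilon_0)\eta\gamma$, and $\gamma\ge b$. This proves (14). The second-moment bound follows from $|\Psi'|\le C$ and $1/k=O(\alpha)$.

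*Conclusion in both cases.* By (12), there is $c_2\in(0,1]$, independent of $A$ and $\kappa$, such that $c_1b\ge c_2\kappa/Z$ whenever $Z\ge\kappa\sqrt t$. Take $\kappa=c_2/4$ and $A=c_2\kappa/14$. For large $k$, (14) gives
$$\mathbb E_k\Delta Z\ge\eta\,\frac{c_2\kappa-7A}Z=\frac{2\kappa^2\eta}Z .$$
Lemma 5 therefore applies with $\mathcal S_k=\{|x_k|\le1/2\}$.

Start from $|x_{k_0}|<1/8$ and $Z_{k_0}>2\kappa\sqrt{t_{k_0}}$. While $Z_k\ge\kappa\sqrt{t_k}$, equation (13) gives an inward drift of at least $c_0\eta_k$ on $1/8\le|x|\le1/2$. On the event of Lemma 2, the noise over any period of length $s$ after $k_0$ is $o(1)(1+s)$ as $k_0\to\infty$. Hence $x$ cannot cross this band.

With conditional probability tending to one, both $|x_k|\le1/2$ and $Z_k\ge\kappa\sqrt{t_k}$ therefore hold for all $k\ge k_0$. Thus $q_k\to\infty$ with positive probability, which completes the proof of Theorem 2. ∎
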